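# Hash-and-Split: The Approximation Threshold of Exclusive Feature Bundling

Claude

*Autonomous unpublished manuscript*

## Abstract

Exclusive Feature Bundling (EFB) accelerates LightGBM by merging sparse features into a few bundles, each of which may have conflicts at a small rate $\gamma$. Its greedy algorithm was proposed with the claim of a constant approximation ratio. At $\gamma=0$ this claim contradicts the hardness of graph coloring. We ask whether a positive $\gamma$ makes it true, and what the best possible constant is. We prove that the greedy algorithm has ratio exactly $1+1/\gamma$, whereas, unless P = NP, the best ratio achievable in polynomial time is
$$\frac{1}{\sqrt{2\gamma}}+\frac13+o(1)\qquad(\gamma\to0).$$
When all features are sufficiently sparse, we determine this threshold exactly, and a linear-time algorithm based on random hashing approaches it. On arbitrary data, the same algorithm is within a factor of about two of the threshold, and a second algorithm is within an additive $o(1)$. At $\gamma=10^{-4}$, the greedy ratio is 10,001 and the threshold lies between 71.04 and 71.3.

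## 1 Introduction

Histogram building dominates the training time of gradient boosted trees, and its cost grows with the number of stored columns. LightGBM [1] reduces this number with EFB, which stores features that are seldom nonzero together in one column. Ke et al. [1] prove that minimizing the number of conflict-free bundles is NP-hard. They therefore bundle greedily, allow each bundle a conflict rate $\gamma$, and state that greedy coloring has a constant approximation ratio.

Without conflicts, no efficient algorithm has such a ratio unless P = NP. The reduction in [1] preserves the chromatic number, which is NP-hard to approximate within $\#feature^{1-\varepsilon}$ [2]. With a conflict budget, however, the problem is no longer graph coloring, and this leaves a natural question: *how much approximability does a conflict rate of $\gamma$ buy?*

We first show that the budget does give the greedy algorithm a constant ratio, namely $1+1/\gamma$. We then give two algorithms that reduce the ratio to order $1/\sqrt\gamma$.

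*Hash-and-Split.* Greedy bundling can spend the whole budget of a bundle on a few highly correlated features. To prevent this, we hash the features into buckets and cut each bucket into valid bundles. This takes linear time and has ratio $\sqrt{2/\gamma}+1$. When all feature densities are much smaller than $\gamma$, a different number of buckets gives a ratio arbitrarily close to
$$\rho=1/\tau,\qquad\text{where }\tau>0\text{ solves }e^{-\tau}=(1+\gamma)(1-\tau).$$

*Seeded Hashing.* Dense features make the conflict of a random bucket fluctuate too much. We place them first, using a linear program, and hash the remaining features with unequal probabilities. This has ratio $\rho+O(\sqrt\gamma\log(1/\gamma))$ on every dataset.

Finally, we prove that every ratio below $\rho$ is NP-hard to achieve. All these results also have versions that compare with the best conflict-free bundling. In particular, even when the data are exactly a one-hot encoding with sparse columns, no efficient algorithm has a better guarantee than hashing unless P = NP.

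Sec. 2 defines the problem, analyzes the greedy algorithm and discusses earlier work. Sec. 3 and Sec. 4 present the two algorithms. Sec. 5 gives the hardness result and compares the bounds, and Sec. 6 concludes. The three longer proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 EFB and Its Approximation Ratio

Consider a dataset with $n$ rows and feature set $F$. We write $\langle f\rangle$ for the average of $f$ over the rows, and $x_+=\max(x,0)$. For $J\subseteq F$, let $N_J(i)$ be the number of features of $J$ that are nonzero in row $i$. The *mass* and the *conflict* of $J$ are
$$w(J)=\langle N_J\rangle,\qquad c(J)=\langle (N_J-1)_+\rangle .$$
Thus $c(J)\le w(J)\le 1+c(J)$, and $n\,c(J)$ is the number of entries overwritten when $J$ is merged by [1, Alg. 4]. The mass of a single feature is its *density*.

The *marginal conflict* of adding $j\notin J$ to $J$ is $c(J\cup\{j\})-c(J)$. It is the fraction of rows in which both $j$ and some member of $J$ are nonzero, so it is nondecreasing in $J$.

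A *$\gamma$-bundling* is a partition of $F$ into bundles of conflict at most $\gamma$. Let $\mathrm{OPT}_\gamma$ be the least number of bundles in one. Throughout, we fix rationals $0<\gamma\le1$ and $0\le\beta\le\gamma$.

**Definition 2.1** *An algorithm has ratio $\alpha$ if it always returns a $\gamma$-bundling, and the number of bundles (in expectation, if it is randomized) is at most $\alpha\,\mathrm{OPT}_\beta+O(1)$. The additive constant must not depend on the data.*

The case $\beta=\gamma$ is the usual asymptotic approximation ratio, which we quoted above. The case $\beta=0$ compares with the conflict-free optimum of [1, Theorem 4.1].

Let $\varphi(x)=x-1+e^{-x}$. On $[0,\infty)$ this function is increasing, convex, 1-Lipschitz and at most $x^2/2$. On $[0,1]$ it is at least $x^2/3$. It appears because a binomial variable $X\sim\mathrm{Bin}(m,p)$ satisfies
$$\mathbb E(X-1)_+=mp-1+(1-p)^m\le\varphi(mp).\tag{1}$$
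Define $\tau>0$ and $\rho$ by
$$\varphi(\tau)+\beta\tau=\gamma,\qquad \rho=\frac1\tau=\frac1{\sqrt{2\gamma}}+\frac{\beta}{2\gamma}-\frac16+O(\sqrt\gamma).\tag{2}$$
The expansion follows from $\varphi(x)=x^2/2-x^3/6+O(x^4)$. By convexity,
$$\varphi(x)+\beta x\le \gamma x/\tau\ \text{ for }0\le x\le\tau,\qquad \varphi(x)+\beta x\ge \gamma x/\tau\ \text{ for }x\ge\tau.\tag{3}$$

*Greedy Bundling* [1, Alg. 3] puts each feature into the first bundle whose conflict stays at most $\gamma$, and opens a new bundle if there is none. (We read its ConflictCnt as $n$ times the marginal conflict.) The features are taken in decreasing order of weighted degree in the conflict graph, or of nonzero count.

We also use a simpler procedure, $\mathrm{Split}(J,\theta)$. It scans $J$ with budget $\theta$ and tries only the most recently opened bundle.

**Lemma 2.2** *(a) For $k=\mathrm{OPT}_\beta$, we have $\langle(N_F-k)_+\rangle\le\beta k$ and $w(F)\le(1+\beta)k$.*

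*(b) On a set $J$ with budget $\theta>0$, both Split and Greedy Bundling produce at most $1+c(J)/\theta$ bundles, whatever the order of the features.*

*Proof:* (a) If $O_1,\dots,O_k$ is an optimal $\beta$-bundling, then $(N_F-k)_+\le\sum_a(N_{O_a}-1)_+$. Average over the rows.

(b) Let $J_1,\dots,J_r$ be the bundles in order of opening, and let $f_s$ be the first feature of $J_s$. Since $f_{s+1}$ did not fit into $J_s$, we have $c(J_s\cup\{f_{s+1}\})>\theta$.

List $J$ as $J_1,J_2,\dots$, with each $J_s$ starting at $f_s$. The marginal conflicts along this list sum to $c(J)$. By monotonicity, those of the features in $(J_s\setminus\{f_s\})\cup\{f_{s+1}\}$ sum to at least $c(J_s\cup\{f_{s+1}\})$. These $r-1$ sets are disjoint, so $(r-1)\theta\le c(J)$. $\square$

**Theorem 2.3** *Greedy Bundling has ratio $(1+\beta)/\gamma$. With either ordering of [1], it has no smaller ratio.*

The upper bound follows from Lemma 2.2 and $c(F)\le w(F)$. The lower bound, proved in Supplement A, uses one-hot encodings of $k$ noisy copies of a categorical variable. For $\beta=0$, Greedy Bundling with zero budget recovers these $k$ variables exactly. Allowing it a budget $\gamma$ then *multiplies* its number of bundles by nearly $1/\gamma$.

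### 2.2 Related Work

The closest work on bundling is Chromatic Learning [3]. It uses the same count of collisions, bounds the collisions of a coloring on unseen rows, and finds empirically that coloring outperforms feature hashing [4]. We know of no earlier approximation analysis of EFB with a conflict budget.

Several partitioning problems are related. Min $k$-Partition [5] fixes the number of parts and minimizes their total conflict. Judicious partitioning [6] bounds the conflict of every part in terms of the size of the graph, rather than an optimal partition. Bin packing with conflicts [7] forbids conflicting pairs altogether.

Our hardness proof is built on Feige's set system for maximum coverage [8], whose full coverage curve is stated in [9], and on the color permutations used for the domatic number in [10]. Khot et al. [11] prove the related $1-1/e$ threshold for welfare maximization. We rederive the properties that we need, and add rows that consume the conflict budget. On the algorithmic side, treating large and small items separately is standard in bin packing, and we borrow the sampling of a configuration linear program from [12].

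## 3 Hash-and-Split

In this section, we give a linear-time algorithm that needs no conflict graph.

### 3.1 Algorithm Description

Let $\kappa$ be the least positive integer with $\langle(N_F-\kappa)_+\rangle\le\beta\kappa$. It depends only on the number of nonzeros in each row, and $\kappa\le\mathrm{OPT}_\beta$ by Lemma 2.2. We run Alg. 1 with $B$ proportional to $\kappa$.

---
**Algorithm 1:** Hash-and-Split

**Input**: $F$: features, $\gamma$: conflict rate, $B$: number of buckets

1. Send each feature independently to a uniformly random bucket among $J_1,\dots,J_B$.
2. Run $\mathrm{Split}(J_b,\gamma)$ for every $b$.

**Output**: all the resulting bundles

---

To implement Split, we record for each row the last bundle that used it. The total time is $O(\#nonzero+\#data+\#feature+B)$.

### 3.2 Theoretical Analysis

The following lemma shows that splitting adds few bundles when the hashed features are sparse. We state it in the generality needed in Sec. 4.

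**Lemma 3.1** *Let $0<\varepsilon<1$, and let $Z\subseteq F$ consist of features of density at most $\varepsilon^3\gamma$. Fix a placement of $F\setminus Z$ into $B$ buckets, and send each feature of $Z$ independently to bucket $b$ with rational probability $p_b$. Suppose every resulting bucket satisfies $\mathbb E\,c(J_b)\le(1-\varepsilon)\gamma$. Then splitting the buckets gives at most $(1+2\varepsilon)B$ bundles in expectation. An outcome meeting this bound can be found in deterministic polynomial time.*

*Proof:* The Efron–Stein inequality [13, Sec. 3.1] states that a function $f$ of independent variables has $\mathrm{Var} f\le\sum_j\mathbb E(f-f_j)^2$, whenever $f_j$ does not depend on the $j$-th variable.

Let $d_j=c(J_b)-c(J_b\setminus\{j\})$. Then $0\le d_j\le\varepsilon^3\gamma$ for $j\in Z$, and
$$\sum_jd_j\le\langle N_{J_b}\mathbf 1[N_{J_b}\ge2]\rangle\le2c(J_b).$$
Hence $\mathrm{Var}\,c(J_b)\le2\varepsilon^3\gamma^2$. So $Y_b=(c(J_b)-\mathbb E\,c(J_b))/(\varepsilon\gamma)$ satisfies $\mathbb EY_b^2\le2\varepsilon$.

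If $c(J_b)\le\gamma$, the bucket is not split. Otherwise,
$$Y_b\ge1+\frac{c(J_b)-\gamma}{\varepsilon\gamma}\ge\frac{c(J_b)}\gamma>1 .$$
By Lemma 2.2(b), the bucket gives at most $1+Y_b^2$ bundles in both cases. Summing over $b$ proves the bound.

To derandomize, assign the features one at a time without increasing the conditional expectation of $\sum_bY_b^2$. This expectation is computable in polynomial time, since $c(J_b)^2$ is a sum over pairs of rows and each term depends on three independent binomial counts. $\square$

**Theorem 3.2** *(a) With $B=\lceil\kappa/\sqrt{2\gamma}\rceil$, Hash-and-Split has ratio $\sqrt{2/\gamma}+\beta/\gamma$.*

*(b) Let $0<\varepsilon<1$. On data whose densities are all at most $\varepsilon^3\gamma$, Hash-and-Split with $B=\lceil\rho\kappa/(1-\varepsilon)\rceil$ has ratio $\rho(1+2\varepsilon)/(1-\varepsilon)$.*

*Proof:* By (1), the Lipschitz property and the definition of $\kappa$,
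$$\mathbb E\,c(J_b)\le\langle\varphi(N_F/B)\rangle\le\varphi(\kappa/B)+\beta\kappa/B.\tag{4}$$
For (a), Lemma 2.2(b) bounds the expected number of bundles by
$$B+\frac{\kappa^2}{2B\gamma}+\frac{\beta\kappa}\gamma\le\left(\sqrt{2/\gamma}+\beta/\gamma\right)\kappa+1 .$$
For (b), we have $\kappa/B\le(1-\varepsilon)\tau$. By (3), the right side of (4) is at most $(1-\varepsilon)\gamma$, and Lemma 3.1 applies. $\square$

Two consequences follow. (1) Taking $\beta=\gamma$ gives $\kappa\le\mathrm{OPT}_\gamma\le(\sqrt{2/\gamma}+1)\kappa+1$. The row counts therefore determine the optimum up to a factor that is independent of the number of features. (2) Hashing does not exploit easy structure in the data. Running it alongside Greedy Bundling and keeping the smaller output retains the advantages of both.

## 4 Seeded Hashing

In this section, we remove the density assumption of Theorem 3.2(b).

### 4.1 Algorithm Description

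Assume $\gamma<1$. Let $D$ be the set of features with density above $\gamma^4$, and let $Z=F\setminus D$. A valid bundle contains at most $2\gamma^{-4}$ features of $D$, so a linear program can search over all valid combinations of them.

Rounding this program increases the number of groups by a logarithmic factor, but barely increases their total conflict. We can afford the extra groups because there are about $\rho$ buckets for each optimal bundle. The groups are then cut into *seeds* of small conflict, one for each bucket. A bucket whose seed overlaps more with $Z$ receives a smaller share of $Z$.

---
**Algorithm 2:** Seeded Hashing

**Input**: $F$: features, $\beta,\gamma$: conflict rates, $t$: load

Let $A=\lceil2\ln(1/\gamma)\rceil$. For each guess $k=1,\dots,|F|$ of $\mathrm{OPT}_\beta$, with $B=\lceil k/t\rceil$:

1. Partition $D$ into $g\le Ak+1$ groups by Lemma B.1. Let $Q$ be their total conflict.
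2. Split each group with budget $\theta=Q/(B-g)$. Put each piece into its own bucket.
3. Distribute $Z$ among the $B$ buckets by Lemma 3.1, using the probabilities (10).
4. Split each bucket with budget $\gamma$.

**Output**: the smallest bundling found, skipping guesses for which a step is infeasible

---

### 4.2 Theoretical Analysis

**Theorem 4.1** *Let $t$ be a rational with $0<t<1/(A+1)$ and*
$$\varphi(t)+t^4+\beta t^2+\frac{(\beta+2\gamma^2)\,t}{1-(A+1)t}\le\gamma-2\gamma^2.\tag{5}$$
*Then Seeded Hashing runs in deterministic polynomial time and has ratio $(1+2\gamma)/t$ on arbitrary data. As $\gamma\to0$, one can choose $t$ so that this ratio is $\rho+O(\sqrt\gamma\log(1/\gamma))$.*

The proof is in Supplement B. We note two points. (1) The error is additive and tends to zero while $\rho$ tends to infinity, so the algorithm matches even the constant term of (2). (2) The exponent of the running time is $O(\gamma^{-4})$. Alg. 2 serves to locate the threshold, and Alg. 1 is the practical method.

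## 5 Hardness and Overall Comparison

The next theorem, proved in Supplement C, shows that $\rho$ cannot be improved.

**Theorem 5.1** *Let $\alpha<\rho$ and $\delta>0$. Unless P = NP, no deterministic polynomial-time algorithm has ratio $\alpha$, even on data whose densities are all at most $\delta$. For $\beta=0$, this holds even on one-hot encodings of categorical variables, given without the grouping of the columns. The same statements hold for randomized algorithms unless NP = RP.*

Together with Theorems 3.2 and 4.1, this answers our question.

**Corollary 5.2** *Assume P ≠ NP, and let $\alpha^*$ be the infimum of the ratios achievable in deterministic polynomial time. As $\gamma\to0$, uniformly in $0\le\beta\le\gamma$,*
$$\alpha^*=\frac1{\sqrt{2\gamma}}+\frac\beta{2\gamma}-\frac16+O\!\left(\sqrt\gamma\log\frac1\gamma\right).$$
*For every fixed $\beta$ and $\gamma$, the corresponding infimum for data with densities at most $\delta$ converges to exactly $\rho$ as $\delta\to0$.*

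Table 1 evaluates the bounds at $\gamma=10^{-4}$, one of the rates tested in [1]. These are worst-case guarantees, and we report no experiments. The first row refers to the published greedy algorithm, without the further heuristics of the LightGBM library.

Table 1: Ratios at $\gamma=10^{-4}$.

| Method | Against $\mathrm{OPT}_\gamma$ | Against $\mathrm{OPT}_0$ |
|---|---|---|
| Greedy Bundling (exact ratio) | 10,001 | 10,000 |
| Hash-and-Split, arbitrary data | ≤ 142.5 | ≤ 141.5 |
| Seeded Hashing, arbitrary data | ≤ 71.3 | ≤ 70.6 |
| Hash-and-Split, sufficiently sparse features | ≤ 71.05 | ≤ 70.55 |
| Lower bound from Theorem 5.1 | ≥ 71.04 | ≥ 70.54 |

## 6 Conclusion

A positive conflict rate gives feature bundling a constant approximation ratio, and we have determined the best constant up to an additive term that vanishes with $\gamma$. Greedy Bundling is quadratically worse than this threshold, while hashing reaches it on sparse features. We have not proved that $\alpha^*$ equals $\rho$ exactly for small $\gamma$ when dense features are present. We leave this for future work, together with the question of whether a linear-time algorithm can approach $\rho$ on arbitrary data.

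## References

[1] G. Ke, Q. Meng, T. Finley, T. Wang, W. Chen, W. Ma, Q. Ye, T.-Y. Liu. LightGBM: A highly efficient gradient boosting decision tree. NIPS, 2017.

[2] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing, 2007.

[3] V. Feinberg, P. Bailis. Chromatic learning for sparse datasets. arXiv:2006.03779.

[4] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML, 2009.

[5] V. Kann, S. Khanna, J. Lagergren, A. Panconesi. On the hardness of approximating Max k-Cut and its dual. Chicago J. Theoretical Computer Science, 1997.

[6] B. Bollobás, A. Scott. Exact bounds for judicious partitions of graphs. Combinatorica, 1999.

[7] I. Doron-Arad, H. Shachnai. Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613.

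[8] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[9] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: Greedy is optimal. SODA, 2013.

[10] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. SIAM J. Computing, 32(1), 2002.

[11] S. Khot, R. Lipton, E. Markakis, A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. Algorithmica, 2008.

[12] N. Bansal, A. Caprara, M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Computing, 2009.

[13] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.

[14] R. Raz. A parallel repetition theorem. SIAM J. Computing, 1998.

# Supplementary Materials

## A Proof of the lower bound in Theorem 2.3

**The data.** Fix a rational $\eta\in(0,1/2)$ and large integers $q$ and $k$. Let $\zeta=\beta/q$. Choose a rational probability vector $p_1>\dots>p_q$ with entries in $[(1-\eta)/q,(1+\eta)/q]$. The features are the pairs $(v,a)$, where $v\in[k]$ is a variable and $a\in[q]$ is a level. A row has one of three types:

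- With probability $\zeta$, all features are nonzero.
- With probability $(1-\zeta)(1-\eta)$, all variables take one common level drawn from $p$.
- With probability $(1-\zeta)\eta$, the variables draw their levels independently from $p$.

In the last two types, $(v,a)$ is nonzero exactly when $v$ takes level $a$. All probabilities are rational, so a finite dataset has exactly this distribution.

Each set $\{v\}\times[q]$ has conflict $\zeta(q-1)\le\beta$, so $\mathrm{OPT}_\beta\le k$. The density of $(v,a)$ is $\zeta+(1-\zeta)p_a$, which lies in $[1/(2q),3/q]$. Its weighted degree is $n\,[\zeta(kq-1)+(1-\zeta)(k-1)p_a]$. Both are strictly decreasing in $a$, so both orderings process the features level by level.

**Most bundles are small.** Call a bundle *typical* if it is opened during some level $a$ and the next bundle is also opened during level $a$. All but at most $q$ bundles are typical.

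When the next bundle is opened, a typical bundle holds some number $r$ of features, all of level $a$, and its conflict lies in $(\gamma-3/q,\gamma]$. Each feature after the first added a marginal conflict between
$$d=\zeta+(1-\zeta)(1-\eta)^2/q$$
and $3/q$. Therefore $\gamma q/3<r\le1+\gamma/d$.

Consider a feature $(v,a')$ added to this bundle later. At least $r-1$ members belong to variables other than $v$. Counting only rows of the third type, its marginal conflict is at least
$$(1-\zeta)\,\eta\,p_{a'}\left(1-(1-p_a)^{r-1}\right)\ge\frac{c_0}q,\qquad c_0=\frac{\eta\,(1-e^{-\gamma/8})}4 .$$
Here we used $\zeta\le1/2$ and $r-1\ge\gamma q/4$, which hold for large $q$. The remaining budget is less than $3/q$, so at most $3/c_0$ features are added later.

**Counting.** Every bundle has mass at most 2, and hence at most $4q$ features. The number of bundles is therefore at least
$$\frac{kq-4q^2}{1+\gamma/d+3/c_0}.$$
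Divide by $k$, and let $k\to\infty$, then $q\to\infty$, then $\eta\to0$. The limit is $(1+\beta)/\gamma$. $\square$

## B Proof of Theorem 4.1

Every completed guess gives a $\gamma$-bundling because of step 4. It suffices to analyze the guess $k=\mathrm{OPT}_\beta$. Fix an optimal $\beta$-bundling $O_1,\dots,O_k$, and let $C=\sum_ac(O_a\cap D)$.

**Lemma B.1** *In deterministic polynomial time, $D$ can be partitioned into at most $Ak+1$ groups of total conflict $Q\le C+2\gamma^2k$.*

*Proof:* Every $L\subseteq D$ with $c(L)\le\beta$ has mass at most 2, and so has at most $2\gamma^{-4}$ features. Solve the following polynomial-size program over these sets, including the empty set:
$$\min\sum_Ly_Lc(L)\quad\text{subject to}\quad\sum_Ly_L=k,\quad\sum_{L\ni j}y_L=1\ \ (j\in D),\quad y\ge0 .$$
The sets $O_a\cap D$ show that its value is at most $C$.

Order each $L$ arbitrarily, and let $\Delta_{j,L}$ be the marginal conflict of $j$ with its predecessors in $L$. By monotonicity, $c(G)\le\sum_{j\in G}\Delta_{j,L}$ for every $G\subseteq L$, with equality for $G=L$.

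Draw $L_1,\dots,L_{Ak}$ independently with probabilities $y_L/k$. Let $G_s=L_s\setminus(L_1\cup\dots\cup L_{s-1})$, and let $G_0$ contain the remaining features of $D$. The total conflict of these groups is at most
$$W=\sum_{s\ge1}\sum_{j\in G_s}\Delta_{j,L_s}+w(G_0).$$
A feature is missed by the first $s-1$ draws with probability $(1-1/k)^{s-1}$, independently of $L_s$. Using $w(D)\le2k$, we get
$$\mathbb EW\le\sum_{s\ge1}\left(1-\frac1k\right)^{s-1}\frac1k\sum_Ly_Lc(L)+e^{-A}w(D)\le C+2\gamma^2k .$$
The conditional expectation of $W$ given the first few draws is an explicit geometric sum for each remaining feature. We can thus fix the draws one at a time without increasing it. $\square$

**The seeds.** We have $g\le(A+1)k<B$. If $Q>0$, Lemma 2.2(b) shows that step 2 produces at most $g+Q/\theta=B$ pieces. If $Q=0$, no group is split. After adding empty sets, we have seeds $R_1,\dots,R_B$ that partition $D$ and satisfy $c(R_b)\le\theta$.

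**The conflict of one bucket.** Define
$$K=\min(N_Z,k),\quad H=\langle N_Z-K\rangle,\quad o_b=\langle N_{R_b}K\rangle,\quad\Phi(p)=\langle\varphi(pK)\rangle+pH .$$
In row $i$, mark $K(i)$ of the nonzero features of $Z$. Let $X$ and $X'$ count the marked and unmarked nonzero features of $Z$ sent to bucket $b$, and let $r=N_{R_b}(i)$. Then
$$(r+X+X'-1)_+\le(r-1)_++(X-1)_++X'+rX .$$
Taking expectations, using (1) and averaging over the rows gives
$$\mathbb E\,c(J_b)\le\theta+\Phi(p_b)+p_bo_b.\tag{6}$$

**Uniform probabilities suffice on average.** Let $\bar o=\frac1B\sum_bo_b=\langle N_DK\rangle/B$. We claim that
$$\theta+\Phi(1/B)+\bar o/B\le\gamma-2\gamma^2.\tag{7}$$

Let $M(i)$ be the number of sets $O_a\cap D$ with a nonzero in row $i$, so that $C=\langle N_D-M\rangle$. Put $M_0=\min(M,k-K)$. In any row, the number of bundles $O_a$ with a nonzero is at most $\min(k,M+N_Z)=K+M_0$. Summing their conflicts gives
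$$\beta k\ge\langle N_D+N_Z-K-M_0\rangle=H+\langle N_D-M_0\rangle\ge H+C .$$
With Lemma B.1 and $k/B\le t$, this yields
$$\theta+\frac HB\le\frac{Q+H}{B-g}\le\frac{(\beta+2\gamma^2)\,t}{1-(A+1)t}.\tag{8}$$

In a fixed row, let $x=K/B$ and $y=M_0/B$. Then $x+y\le t\le1$, and
$$\varphi(x+y)=\varphi(x)+y(1-e^{-x})+e^{-x}\varphi(y)\ge\varphi(x)+xy-\frac{x^2y}2+\frac{y^2}9\ge\varphi(x)+xy-x^4 .$$
Hence $\varphi(x)+xy\le\varphi(t)+t^4$. Since $N_D\ge M_0$ and $K\le k$, we also have $\langle(N_D-M_0)K\rangle\le\beta k^2$. Together these give
$$\langle\varphi(K/B)\rangle+\bar o/B\le\varphi(t)+t^4+\beta t^2.\tag{9}$$
Adding (8) and (9) and using (5) proves (7).

**From the average to every bucket.** Let $\Gamma=\gamma-2\gamma^2-\theta$. By (5) and (8), $\Gamma\ge\varphi(t)>0$. For $p>0$, define
$$\psi(p)=\frac{\Gamma-\Phi(p)}p=\frac\Gamma p-H-\langle K\rangle+\left\langle K\int_0^1e^{-pKs}\,ds\right\rangle .$$
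The last expression shows that $\psi$ is convex and that $\lambda=-\psi'(1/B)\ge\Gamma B^2>0$. Inequality (7) says that $\psi(1/B)\ge\bar o$. Set
$$\tilde p_b=\frac1B-\frac{o_b-\bar o}\lambda,\qquad p_b=\frac{(\tilde p_b)_+}{\sum_{b'}(\tilde p_{b'})_+}.\tag{10}$$
Since $\sum_b\tilde p_b=1$, we have $p_b\le(\tilde p_b)_+$.

If $\tilde p_b>0$, convexity gives $\psi(\tilde p_b)\ge\psi(1/B)+o_b-\bar o\ge o_b$. This means $\Phi(\tilde p_b)+\tilde p_bo_b\le\Gamma$. The left side is nondecreasing in the probability, so $\Phi(p_b)+p_bo_b\le\Gamma$. If $\tilde p_b\le0$, then $p_b=0$ and the same inequality is trivial. By (6), every bucket has expected conflict at most $\gamma-2\gamma^2$.

The right side of (6) has a polynomially bounded Lipschitz constant in $p_b$. A rational probability vector approximating (10) to inverse polynomial precision therefore keeps it at most $(1-\gamma)\gamma$. Lemma 3.1 with $\varepsilon=\gamma$ now gives at most $(1+2\gamma)\lceil k/t\rceil$ bundles.

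**The choice of $t$.** Let $\gamma$ be small and $t\le\tau=\Theta(\sqrt\gamma)$. The left side of (5) is then $\varphi(t)+\beta t+O(\gamma^2\log(1/\gamma))$. By (3), condition (5) holds for a rational $t=\tau\,(1-O(\gamma\log(1/\gamma)))$. This gives $(1+2\gamma)/t=\rho+O(\sqrt\gamma\log(1/\gamma))$. $\square$

## C Proof of Theorem 5.1

We use two published results.

- There is $\omega<1$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs (YES) from 5-regular graphs in which every 3-coloring properly colors at most a fraction $\omega$ of the edges (NO) [10].
- If a two-prover one-round game has value at most $\nu<1$, its $\ell$-fold parallel repetition has value at most $\bar\nu^{\,\ell}$, where $\bar\nu<1$ depends only on $\nu$ and the sizes of the answer sets [14].

**The game.** Given a 5-regular graph, let $U$ be the set of $\ell$-tuples of vertices and $V$ the set of $\ell$-tuples of edges. Call $v\in V$ a *neighbor* of $u\in U$ if they are incident in every coordinate. A *label* of $v$ is a proper 3-coloring of each of its edges separately, so there are $k=6^\ell$ labels. A label $a$ of a neighbor of $u$ induces colors $a|_u\in[3]^\ell$.

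The verifier picks a uniform $u$ and a uniform neighbor $v$. By regularity, $v$ is uniform in $V$. One prover labels $v$, the other colors $u$, and they win if the answers agree.

In the NO case, the game with $\ell=1$ has value at most $(1+\omega)/2$. Hence its value is at most any prescribed $\xi>0$ for all sufficiently large constants $\ell$. In the YES case, take a proper coloring and permute the three colors independently in each coordinate. This gives $k$ winning strategies, which together assign each label to each $v$ exactly once.

**The base data.** Let $h\ge2$ be a constant. There is one row for every tuple $(u,v_1,\dots,v_h,z)$, where the $v_s$ are neighbors of $u$ and $z:[3]^\ell\to[h]$ is a function. There is one feature $(s,v,a)$ for each $s\in[h]$, $v\in V$ and label $a$ of $v$. It is nonzero in a row exactly when
$$v_s=v\quad\text{and}\quad z(a|_u)=s .$$
With $q=h|V|$, there are $kq$ features, each of density $1/q$.

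**The YES case.** Fix one of the $k$ strategies, with labels $a(v)$ and colors $\chi(u)$. In each row, exactly one of the $q$ features $(s,v,a(v))$ is nonzero: the one with $s=z(\chi(u))$ and $v=v_s$. These $k$ sets partition the features. The base data are therefore a one-hot encoding of $k$ categorical variables.

**The NO case.** Fix $\varepsilon>0$. We claim that, for suitable $h\ge1/\varepsilon$ and all large $\ell$, every set $J$ with $x=|J|/q\le2$ satisfies
$$c(J)\ge\varphi(x)-\varepsilon.\tag{11}$$

Let $J_{s,v}=\{a:(s,v,a)\in J\}$. For a random row, let
$$P_s=\{a|_u:a\in J_{s,v_s}\},\qquad Y=\sum_s|J_{s,v_s}| .$$
Then $\mathbb EY=xh$. Condition on $(u,v_1,\dots,v_h)$. If the sets $P_s$ are pairwise disjoint, the probability over $z$ that $N_J=0$ is $(1-1/h)^{\sum_s|P_s|}\ge(1-1/h)^Y$.

To bound the probability that they are not disjoint, fix $s\ne s'$ and a threshold $T$, and consider the following strategy. The first prover answers $v$ with a uniform element of $J_{s,v}$. The second samples its own neighbor $v'$ of $u$ and answers $a'|_u$ for a uniform $a'\in J_{s',v'}$. Either prover answers arbitrarily if its set is empty.

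This strategy wins with probability at least $T^{-2}\Pr[P_s\cap P_{s'}\ne\emptyset,\ Y\le T]$, and at most $\xi$. By a union bound and Markov's inequality, the sets $P_s$ fail to be disjoint with probability at most $h^2T^2\xi+2h/T$. Jensen's inequality then gives
$$\Pr[N_J=0]\ge(1-1/h)^{xh}-2h/T-h^2T^2\xi .$$
Choose $h$ large, then $T$ large, then $\xi$ small, so that this is at least $e^{-x}-\varepsilon$ for all $x\in[0,2]$. Since $c(J)=x-1+\Pr[N_J=0]$, we obtain (11).

**Consuming the budget.** Append rows in which all features are nonzero, so that they form a fraction $\zeta=\beta/q\le\varepsilon$ of all rows. Repeating the base rows polynomially many times clears the denominators. For $\beta=0$, nothing is appended. All densities are now at most $2/q\le2\varepsilon$, and a nonempty set $J$ has conflict
$$c'(J)=(1-\zeta)\,c(J)+\zeta(|J|-1)\ge c(J).$$

In the YES case, each of the $k$ variables has conflict $\zeta(q-1)\le\beta$. So $\mathrm{OPT}_\beta\le k$.

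In the NO case, suppose $c'(J)\le\gamma$. Then $c(J)\le1$, so $x=|J|/q\le2$. By (11),
$$\gamma\ge c(J)+\beta x-2\zeta\ge\varphi(x)+\beta x-3\varepsilon .$$
By (3), $x\le\tau(1+3\varepsilon/\gamma)$. Every $\gamma$-bundling therefore has at least $\rho k/(1+3\varepsilon/\gamma)$ bundles.

Finally, choose $\varepsilon\le\delta/2$ with $\rho/(1+3\varepsilon/\gamma)>\alpha$. Take $\ell$ so large that the gap between this lower bound and $\alpha k$ exceeds the algorithm's additive constant. The construction has polynomial size, and the number of bundles returned distinguishes YES from NO.

A randomized algorithm goes below the NO bound with constant probability in the YES case, by Markov's inequality, and never does so in the NO case. This would give NP = RP. $\square$
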